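# Generalization with Manifold Bags: A Proof by Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple Instance Learning (MIL), labels are attached to bags of instances. Babenko, Verma, Dollár and Belongie (2011) gave a margin bound for bags that are low-dimensional manifolds, with volume and curvature in the role of bag size. Their proof passes through covering numbers of hypothesis classes and imports three substantial results. We give a short, self-contained proof that constructs no such cover and uses no concentration inequality. A coin-tossing experiment shows that overfitting produces many patterns of a restricted kind, and a pigeonhole induction shows that there are few. The resulting bound is explicit and slightly sharper. We also show that the printed theorem fails for arbitrarily thin bags with boundary, and we give a mild condition that repairs it.

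## 1. Introduction

An image can be known to contain a face when nobody has marked which patch shows it. Multiple Instance Learning (Dietterich et al., 1997) models this kind of supervision: instances arrive in *bags*, and a label says only whether some instance in the bag is positive.

For finite bags, Sabato & Tishby (2009; 2012) bounded the sample complexity in terms of the instance hypothesis class and the logarithm of the bag size. Babenko et al. (2011) observed that bags produced by a sliding window are better viewed as manifolds. Their main result, Theorem 3 of their paper, is a margin bound for such bags. Its proof has four parts:

1. a covering estimate for manifolds;
2. a transfer of covers from instance hypotheses to bag hypotheses;
3. the bound of Alon et al. (1997) on covering numbers, obtained by quantizing functions and comparing covers with packings;
4. the margin bound of Bartlett (1998), obtained from a double sample, random swaps, Hoeffding's inequality and a union bound over a cover.

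Only the second part is proved there. The last two are quoted from Anthony & Bartlett (1999).

Later work shortens the third part. Alon et al. (2021) gave a brief halving argument for completing partially defined classifiers, and Aiyer et al. (2026) use such classifiers to construct covers directly. Alon et al. (2026) obtain optimal uniform convergence rates from finer covers and chaining. The shortest proof we can assemble from this literature still builds a finite family that represents *every* hypothesis on a double sample, and then runs all of the fourth part.

In this work we remove the need for such a family. We count only the patterns in which a hypothesis is, on each bag, either wrong or correct with the full margin. A hypothesis that falls between these cases on even one bag is ignored. The count is easy, because two different patterns must disagree by a full margin somewhere. Our main step, Lemma 6, shows that this count already controls generalization. It replaces the fourth part by estimating one probability in two ways.

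The closest earlier argument is that of Høgsgaard (2026), who counts the same kind of pattern for voting classifiers with *zero* empirical margin error, using a small ghost sample on which every prediction is wrong. What we add is the random interleaving of training and fresh examples, which handles arbitrary empirical error. Ghost samples go back to Vapnik & Chervonenkis (1971), and asking for success on all of a random subsample is the device behind the proof of the Chernoff bound by Impagliazzo & Kabanets (2010). Our counting step is the pairing induction of Alon et al. (1997), reduced to two levels and phrased through shattered sets as in Pajor (1985). Pooling the instances of all bags is due to Sabato & Tishby, and replacing each manifold by a net is due to Babenko et al.

One qualification is needed. The covering estimate in the first part fails for very thin manifolds with boundary, and so does the theorem as printed (Theorem 2). We prove the bound whenever that estimate holds. We also prove the geometric step from scratch for closed manifolds, for arcs, and for all bags that satisfy a mild thickness condition.

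## 2. Problem Formulation and Analysis

A bag is a nonempty compact set $b\subset\mathbb R^N$, and an *example* is a pair $z=(b,y)$ with $b$ in a bag space $\mathcal B$ and $y\in\{0,1\}$. The sample $S_m$ consists of $m$ independent examples from a distribution $\mathcal D$. We allow any $\mathcal D$, so labels generated by the MIL rule are included. As usual, all events considered are assumed measurable.

Let $\mathcal H$ be a class of $\lambda$-Lipschitz functions $h:\mathbb R^N\to[0,1]$, and put $\bar h(b)=\max_{x\in b}h(x)$. The *margin* of $h$ on $(b,y)$ is $(2y-1)(\bar h(b)-\frac12)$. Fix $0<\gamma<1$. We say that $h$ is

- **wrong** on an example if its margin is at most $0$;
- **safe** on an example if its margin is at least $\gamma$.

Then $\mathrm{err}(\bar h)$ is the probability that $h$ is wrong on a draw from $\mathcal D$, and $\widehat{\mathrm{err}}_\gamma(\bar h,S_m)$ is the fraction of $S_m$ on which $h$ is not safe. Counting ties as errors only strengthens our upper bounds.

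The fat-shattering dimension $\mathrm{FAT}_\alpha(\mathcal H)$ is the largest number of points $x_i$, with levels $t_i$, such that every way of choosing between $h(x_i)\ge t_i+\alpha$ and $h(x_i)\le t_i-\alpha$ is attained by some $h\in\mathcal H$. It is nonincreasing in $\alpha$.

### 2.1. Differential Geometry Basics

An *$\eta$-net* of $b$ is a subset of $b$ that comes within distance $\eta$ of every point of $b$. A compact smooth manifold $M\subset\mathbb R^N$ has $\mathrm{COND}(M)\le1/\tau$ if normals shorter than $\tau$ at distinct points never meet (Niyogi et al., 2008). At boundary points the normals include the outward directions, as in Federer (1959). Throughout,
$$\tau_0=\min\Big\{\frac\tau2,\ \frac\gamma8,\ \frac{\gamma}{8\lambda}\Big\}.$$

**Definition 1** *A bag space is of class $(V,n,\tau)$ if its bags are compact $n$-dimensional manifolds, possibly with boundary or corners, of volume at most $V$ and condition number at most $1/\tau$. Such a bag $b$ is $r$-thick if each of its points is within $2\tau_0$ of a point of $b$ whose distance from $\partial b$ exceeds $r$.*

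The first notion is that of Babenko et al. As for the second, a bag without boundary is $r$-thick for every $r$, and by compactness every bag is $r$-thick for some $r>0$. A smooth boundary with $\mathrm{COND}(\partial b)\le1/\kappa$ gives $r=\frac12\min\{\tau_0,\kappa\}$ (Lemma 9).

Since $V$ is only an upper bound, we normalize it so that $V\ge\tau_0^n$. Some such convention is implicit in Eq. (1) below, whose logarithm could otherwise vanish. We state the results next and prove them in the Appendix.

### 2.2. Learning with Manifold Bags

Babenko et al. state their bound for $\mathcal B$ of class $(V,n,\tau)$, $m\ge\mathrm{FAT}_{\gamma/16}(\mathcal H)\ge1$ and $0<\delta<1$. It says that with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$\mathrm{err}(\bar h)\le\widehat{\mathrm{err}}_\gamma(\bar h,S_m)+O\left(\sqrt{\frac{n^2\,\mathrm{FAT}_{\gamma/16}(\mathcal H)}{m}\ln^2\Big(\frac{Vm}{\gamma^2\tau_0^n}\Big)+\frac1m\ln\frac1\delta}\right).\tag{1}$$

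#### 2.2.1. The Bound Fails for Arbitrarily Thin Bags

The original proof takes as given (its Fact 5) that, for an absolute constant $c_0$,
$$\text{every bag has a $\tau_0$-net of at most }2^{c_0n}V/\tau_0^n\text{ points}.\tag{2}$$
A flat rectangle of unit area can be arbitrarily long, so (2) does not follow from the class $(V,n,\tau)$ alone. Covering estimates that allow a boundary involve the geometry of that boundary (Iwen et al., 2021). The same rectangles defeat Eq. (1) itself.

**Theorem 2** *There is a class $\mathcal H$ of $1$-Lipschitz functions on $\mathbb R^3$, with $\mathrm{FAT}_\alpha(\mathcal H)=1$ for all $0<\alpha\le\frac12$, with the following property. For every $m$ there is a distribution over negative bags of class $(1,2,1)$ such that, for every sample $S_m$, some $h\in\mathcal H$ has $\widehat{\mathrm{err}}_{1/4}(\bar h,S_m)=0$ and $\mathrm{err}(\bar h)\ge\frac12$.*

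For these parameters the last term of Eq. (1) tends to zero as $m$ grows. Any correct proof must therefore place some restriction on thin bags.

#### 2.2.2. Learning with a Margin

The learning argument needs to know only one thing about the bags: the size of their nets.

**Theorem 3** *Suppose that every bag has a $\frac{\gamma}{2\lambda}$-net of at most $K$ points, and let $d\ge\max\{1,\mathrm{FAT}_{\gamma/4}(\mathcal H)\}$ be an integer. For any $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathrm{err}(\bar h)\le\widehat{\mathrm{err}}_\gamma(\bar h,S_m)+\sqrt{\frac{15\,d\ln^2(2mK)+5\ln(1/\delta)}{m}}.$$

To see the idea, suppose that $h$ overfits by $\epsilon$, and toss a fair coin. On heads, draw a fresh example and bet that $h$ is wrong on it. On tails, take an unused training example and bet that $h$ is safe on it. The first bet wins with probability at least $\frac12(1+\epsilon)$, and half of this advantage survives for $\epsilon m/2$ rounds. Yet the examples shown are independent of the coins. So the chance that *any* hypothesis wins every bet is at most the fraction of wrong/safe patterns that $\mathcal H$ can produce.

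Substituting a net size gives the manifold bound.

**Theorem 4** *Let $\mathcal B$ be of class $(V,n,\tau)$, let $1\le\mathrm{FAT}_{\gamma/16}(\mathcal H)<\infty$ and let $0<\delta<1$. With probability at least $1-\delta$, Eq. (1) holds for every $h\in\mathcal H$ in each of the following cases:*

*(a) every bag is an arc or is $(\tau_0/m)$-thick, which includes all bags without boundary;*

*(b) the estimate (2) holds.*

*In case (a) the implied constant can be taken to be $10$.*

Case (b) is the hypothesis under which the original proof operates, while case (a) assumes no covering estimate. Theorem 3 is also somewhat sharper than Eq. (1): it measures dimension at scale $\gamma/4$ rather than $\gamma/16$, and it has no factor $1/\gamma^2$ inside the logarithm.

### 2.3. Learning from Queried Instances

Babenko et al. also consider a learner that sees only $\rho$ independent uniform points from each training bag. Let $\widehat{\mathrm{err}}_{2\gamma}(\bar h,S_{m,\rho})$ be the empirical error at margin $2\gamma$ when each maximum is taken over these points. Their reduction to full bags follows from the same geometric lemma that gives Theorem 4.

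**Corollary 5** *Let $\mathcal B$ be of class $(V,n,\tau)$ with $r$-thick bags, where $0<r\le\tau_0$. Put $K=V(\sqrt n/r)^n$ and let $0<\delta'<1$. If $\rho\ge K\ln(mK/\delta')$, then with probability at least $1-\delta'$ over the queries, every $h\in\mathcal H$ satisfies $\widehat{\mathrm{err}}_\gamma(\bar h,S_m)\le\widehat{\mathrm{err}}_{2\gamma}(\bar h,S_{m,\rho})$.*

## 3. Conclusion

The margin bound for manifold bags follows from a coin-tossing experiment, a pigeonhole induction and a net for each bag. The hypothesis class never has to be approximated. Geometry enters only through the size of the nets, which is also where thin bags must be excluded. The coin-tossing lemma uses nothing about bags, so it applies to any margin problem in which wrong/safe patterns can be counted.

## A. Appendix: Proofs

### A.1. Proof of Theorem 2

We encode sets of bags in binary, as in the lower bounds of Babenko et al. (2011) and Sabato & Tishby (2012). For each finite nonempty $A\subset\{0,1,2,\dots\}$, define
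$$x_A=3\sum_{j\in A}2^j,\qquad P_A=\{(x_A,0,3j):j\in A\},\qquad h_A(x)=\max\{0,\,1-\mathrm{dist}(x,P_A)\}.$$
Let $\mathcal H$ consist of these functions. They are $1$-Lipschitz and have disjoint supports. Shattering two points would require two different functions to be positive at the first point, which is impossible. The values $0$ and $1$ both occur at a point of $P_A$, so $\mathrm{FAT}_\alpha(\mathcal H)=1$.

Put $L=3\cdot4^m$, and let $\mathcal D$ be uniform on the bags
$$b_j=[0,L]\times[0,1/L]\times\{3j\},\qquad 0\le j<2m,$$
all labeled $0$. These are convex and have unit area, so they are of class $(1,2,1)$. Given $S_m$, let $A$ index the bags that were not drawn, so that $|A|\ge m$. Then $\bar h_A(b_j)$ is $1$ for $j\in A$ and $0$ otherwise. Thus $h_A$ has margin $\frac12$ on the whole sample and error at least $\frac12$. ∎

### A.2. Proof of Theorem 3

A pattern $\sigma\in\{\text{wrong},\text{safe}\}^u$ is *realized* on examples $z_1,\dots,z_u$ if a single $h\in\mathcal H$ has status $\sigma_i$ on $z_i$ for every $i$.

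**Lemma 6 [few patterns imply generalization]** *Suppose that at most $\Pi$ patterns are realized on any sequence of at most $m$ examples. Let $0<\epsilon\le1$, and call $S_m$ bad if some $h\in\mathcal H$ has $\mathrm{err}(\bar h)\ge\widehat{\mathrm{err}}_\gamma(\bar h,S_m)+\epsilon$. Then*
$$\Pr[S_m\text{ is bad}]\le\Pi\,e^{-\epsilon^2m/5}.$$

*Proof.* Let $u=\lceil\epsilon m/2\rceil\le m$. Draw $S_m$. Then, for $i=1,\dots,u$, choose $\sigma_i$ by a fair coin:

- if $\sigma_i=\text{wrong}$, let $z_i$ be a fresh draw from $\mathcal D$;
- if $\sigma_i=\text{safe}$, let $z_i$ be the entry of $S_m$ at a uniformly random unused position.

Let $E$ be the event that $\sigma$ is realized on $z_1,\dots,z_u$.

The coins and positions are chosen without looking at any example. Conditionally on them, $z_1,\dots,z_u$ are independent draws from $\mathcal D$. Hence $(z_1,\dots,z_u)$ is independent of $\sigma$, and
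$$\Pr[E]\le\Pi\,2^{-u}.$$

Now condition instead on a bad $S_m$. Fix an $h$ that makes it bad, and write $\hat e=\widehat{\mathrm{err}}_\gamma(\bar h,S_m)$. Before step $i$, only $i-1<\epsilon m/2$ steps have taken place, so $h$ is safe on at least a fraction $1-\hat e-\epsilon/2$ of the unused positions. Whatever happened earlier, $h$ therefore has status $\sigma_i$ on $z_i$ with probability at least
$$\tfrac12\,\mathrm{err}(\bar h)+\tfrac12\big(1-\hat e-\tfrac\epsilon2\big)\ \ge\ \tfrac12\big(1+\tfrac\epsilon2\big).$$
Multiplying over the $u$ steps gives
$$\Pr[E]\ge\Pr[S_m\text{ is bad}]\;(1+\epsilon/2)^u\,2^{-u}.$$
Compare the two estimates, and use $u\ge\epsilon m/2$ and $\ln(1+\epsilon/2)\ge2\epsilon/5$. ∎

**Lemma 7 [there are few patterns]** *Under the assumptions of Theorem 3, at most $\exp\big(3d\ln^2(2mK)\big)$ patterns are realized on any $u\le m$ examples.*

*Proof.* Round $K$ down to an integer and put $W=2mK$. Given examples $(b_i,y_i)$, form a set $F$ by choosing one hypothesis for each realized pattern.

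Fix a net for each bag. A *site* is a pair $(i,x)$ with $x$ in the net of $b_i$, so there are at most $W/2$ sites. Put $a_i=\frac12$ if $y_i=1$, and $a_i=\frac12-\gamma$ if $y_i=0$. Call $h$ *low* at $(i,x)$ if $h(x)\le a_i$, and *high* if $h(x)\ge a_i+\gamma/2$.

Any two members of $F$ are *separated* by some site, meaning that one is low there and the other high. Indeed, on some example $i$ one is wrong and the other safe, so we can name them $h,g$ with $\bar h(b_i)\le a_i$ and $\bar g(b_i)\ge a_i+\gamma$. At a net point within $\gamma/(2\lambda)$ of a maximizer of $g$ on $b_i$, the function $g$ is high and $h$ is low.

Say that $G\subseteq F$ *shatters* a set of sites if its members attain every high/low assignment on that set. Let $s(G)$ count the shattered sets, including the empty set. No instance occurs twice in a shattered set, since a function cannot be low for one level and high for an equal or larger level at the same point. So the instances of a shattered set are fat-shattered at scale $\gamma/4$, with levels $a_i+\gamma/4$. Such a set has at most $d$ elements, and hence
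$$s(F)\le(W/2+1)^d\le W^d.$$

We claim that for every $G\subseteq F$ and every integer $k\ge0$,
$$|G|\ge W^k\quad\Longrightarrow\quad s(G)\ge2^k.$$
For $k=0$, the empty set is shattered. For $k\ge1$, form $W^k/2$ disjoint pairs from $G$. By pigeonhole, one site $p$ separates at least $W^{k-1}$ of the pairs. Thus the sets $G_{\rm low}$ and $G_{\rm high}$ of members that are low and high at $p$ each have size at least $W^{k-1}$. Neither shatters a set containing $p$. A set shattered by either is shattered by $G$, and if both shatter $A$ then $G$ also shatters $A\cup\{p\}$. By induction,
$$s(G)\ge s(G_{\rm low})+s(G_{\rm high})\ge2^k.$$

Take $k=\lfloor d\log_2W\rfloor+1\le2d\log_2W$. Since $2^k>W^d\ge s(F)$, the claim gives $|F|<W^k\le\exp(3d\ln^2W)$. ∎

To finish, let $\epsilon$ be the square root in Theorem 3. If $\epsilon>1$ there is nothing to prove. Otherwise Lemmas 6 and 7 bound the failure probability by $\exp\big(3d\ln^2(2mK)-\epsilon^2m/5\big)=\delta$. ∎

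### A.3. Proof of Theorem 4

We first record two standard consequences of $\mathrm{COND}(M)\le1/\tau$. If $w$ is a unit normal at $q$, then
$$\mathrm{dist}(q+tw,M)=t\qquad(0\le t\le\tau).\tag{3}$$
For $t<\tau$, a nearest point other than $q$ would send a second normal of length at most $t$ to $q+tw$. The case $t=\tau$ follows by continuity.

Next, let $c$ be a unit-speed geodesic. Its acceleration is normal to $M$. If $c''(s_0)\ne0$, let $w$ be its direction. By (3), the function $s\mapsto\|c(s)-c(s_0)-tw\|^2$ is minimal at $s_0$ for all $0\le t<\tau$. Its second derivative there is $2-2t\|c''(s_0)\|$. Hence $\|c''\|\le1/\tau$, and Taylor's formula gives
$$\|c(s)-c(0)-s\,c'(0)\|\le s^2/(2\tau).\tag{4}$$

The next lemma bounds volume by projecting onto a tangent space, as in Niyogi et al. (2008). It uses Brouwer's theorem: a continuous map from a closed Euclidean ball to itself has a fixed point.

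**Lemma 8 [nets for thick bags]** *Let $b$ be an $r$-thick bag of class $(V,n,\tau)$, with $0<r\le\tau_0$. Then $b$ has a $4\tau_0$-net of at most $V(\sqrt n/r)^n$ points $p$, each satisfying $\mathrm{VOL}(b\cap B(p,r))\ge(r/\sqrt n)^n$, where $B(p,r)$ is the closed Euclidean ball.*

*Proof.* Call $p\in b$ *deep* if its distance from $\partial b$ exceeds $r$. For such a $p$, let $D$ be the closed ball of radius $r$ in the tangent space at $p$, and let $P$ be the orthogonal projection onto that space. Geodesics of length $r$ from $p$ cannot reach the boundary, so $\exp_p$ maps $D$ continuously into $b\cap B(p,r)$.

Put $f(v)=P(\exp_p(v)-p)$. By (4), $\|f(v)-v\|\le r/2$ on $D$. For any tangent vector $x$ with $\|x\|\le r/2$, the map $v\mapsto x+v-f(v)$ therefore sends $D$ into itself. At a fixed point, $f(v)=x$. So the projection of $b\cap B(p,r)$ contains a ball of radius $r/2$, and hence a cube of side $r/\sqrt n$. Projection does not increase volume, which proves the volume estimate.

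Take a maximal set of deep points with pairwise distances greater than $2\tau_0$. Their balls of radius $r$ are disjoint, so there are at most $V(\sqrt n/r)^n$ of them. By maximality they come within $2\tau_0$ of every deep point, and by thickness within $4\tau_0$ of every point of $b$. ∎

We now deduce Theorem 4. Put $d=\mathrm{FAT}_{\gamma/16}(\mathcal H)$ and $\Lambda=\ln\big(Vm/(\gamma^2\tau_0^n)\big)$. If $\gamma>\frac12$, no hypothesis is ever safe and Eq. (1) is trivial. Otherwise
$$\Lambda\ge\ln(4Vm/\tau_0^n)\ge\ln(4m)>1.$$
We may also assume $m\ge n$, since otherwise the square root in Eq. (1) exceeds $1$.

In case (a), every bag has a $4\tau_0$-net of at most $K=V(m\sqrt n/\tau_0)^n$ points. For thick bags this is Lemma 8. For an arc, $\lceil V/(8\tau_0)\rceil\le V/\tau_0$ evenly spaced points suffice. Therefore
$$\ln(2mK)\le\Lambda+n\ln(m\sqrt n)\le\tfrac52\,n\Lambda.$$
In case (b), take $K=2^{c_0n}V/\tau_0^n$, so that
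$$\ln(2mK)\le\Lambda+c_0n\le(1+c_0)\,n\Lambda.$$
Since $4\tau_0\le\gamma/(2\lambda)$, Theorem 3 applies in both cases and gives Eq. (1). The constant $10$ in case (a) comes from $15\cdot(5/2)^2<100$. ∎

### A.4. Proof of Corollary 5

Apply Lemma 8 to each training bag. This gives at most $mK$ balls of radius $r$, and a query from the corresponding bag lands in a given ball with probability at least $1/K$. Some ball is missed with probability at most $mKe^{-\rho/K}\le\delta'$.

If none is missed, the queries form a $5\tau_0$-net of each bag. Every queried maximum is then within $5\lambda\tau_0\le\gamma$ of the true maximum, so margin $2\gamma$ on the queries implies margin $\gamma$ on the bag. ∎

## B. Appendix: Bags with Well-Conditioned Boundaries

This lemma justifies the example after Definition 1. It is not used in the proofs above.

**Lemma 9** *If $\mathrm{COND}(b)\le1/\tau$ and $\partial b$ is smooth with $\mathrm{COND}(\partial b)\le1/\kappa$, then $b$ is $(t/2)$-thick for $t=\min\{\tau_0,\kappa\}$.*

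*Proof.* It suffices to consider a point $x\in b$ within $t/2$ of some $q\in\partial b$. Let $c$ be the unit-speed geodesic that enters $b$ at $q$, orthogonally to $\partial b$. Apply (3) to $\partial b$ and (4) to $b$. As long as $c(s)$ is defined and $s\le t$,
$$\mathrm{dist}(c(s),\partial b)\ge s-\frac{s^2}{2\tau}\ge\frac{3s}4.$$
So $c$ continues to time $t$ without returning to the boundary. The point $c(t)$ is farther than $t/2$ from $\partial b$, and it lies within $3t/2\le2\tau_0$ of $x$. ∎
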